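# DIRECTIONS SUFFICE FOR OPTIMAL FIXED POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon's parameter-free fixed point iteration observes a map $F$ only through the direction of the residual $F(x)-x$. This makes it insensitive to scaling, but its rate is $1/\sqrt T$. Halpern's iteration uses the length of the residual and a known scaling, and has the optimal bound $2R/(T+1)$, where $R$ is the distance to a fixed point. We ask how much the lengths are worth, and show that they are worth almost nothing. In Euclidean spaces, a method that observes only directions and has no parameter attains Halpern's bound, with the optimal constant $2$, after a doubly logarithmic number of additional queries. It does so simultaneously for all scalings that make the map nonexpansive, including scalings that vary from point to point. A second method attains the rate $1/T$ in every norm. For Hölder-co-coercive maps, a third method improves Kwon's rate $T^{-\nu/2}$ to $T^{-(1+\nu)/2}$, which is optimal even when lengths are observed.

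**Contents.** 1. Introduction. 2. Finding the initial scale. 3. Euclidean norm. 4. Arbitrary norms. 5. Hölder regularity. 6. Lower bounds. 7. Conclusion and perspectives. References. Appendix.

## 1. Introduction

**1.1. Halpern's iteration.** Let $F\colon\mathbb R^d\to\mathbb R^d$ be nonexpansive, with a fixed point of norm $R$. The iteration of Halpern (1967), in the form
$$x_0=0,\qquad x_{t+1}=\frac{t+1}{t+2}F(x_t),$$
guarantees for the Euclidean norm (Lieder, 2021; Kim, 2021)
$$\|F(x_T)-x_T\|\leqslant\frac{2R}{T+1}.\tag{1}$$
In sufficiently high dimension, no deterministic method making $T$ evaluations has a better worst-case bound (Park and Ryu, 2022). The order $R/T$ persists for arbitrary norms (Sabach and Shtern, 2017; Contreras and Cominetti, 2023).

**1.2. Unknown scaling.** Suppose we only know that $F_L=I+(F-I)/L$ is nonexpansive for some $L>0$. Knowing $L$, one could apply (1) to $F_L$ and obtain $2LR/(T+1)$. Diakonikolas (2020) attains this order by increasing a guess of $L$, so her guarantee does not benefit from values of $L$ below the initial guess. Kwon (2026b) adapts to every $L$, at rate $1/\sqrt T$.

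Kwon (2026a, Theorem 11.2) obtains a near-optimal dependence on $R$ and covers a wider class. Assume that $G=(I-F)/2$ is *$(\nu,L_\nu)$-Hölder-co-coercive*, meaning that
$$\langle G(x')-G(x),x'-x\rangle\geqslant L_\nu^{-1/\nu}\|G(x')-G(x)\|^{1+1/\nu}\tag{2}$$
for all $x,x'$, where $0<\nu\leqslant1$. For $\nu=1$, this says that $F_{L_1}$ is nonexpansive. Without knowing $\nu$, $L_\nu$ or $R$, his iteration guarantees
$$\min_{t\leqslant T}\|F(x_t)-x_t\|=\tilde O\big(L_\nu(1+R)^\nu\,T^{-\nu/2}\big).\tag{3}$$

**1.3. Iterations that only observe directions.** The iteration behind (3) feeds a regret minimizer with the unit vectors $(F(x_t)-x_t)/\|F(x_t)-x_t\|$. It needs no knowledge of $L$ because it never sees a length. Accelerated methods, on the other hand, combine residuals with carefully chosen weights. Normalization changes those weights by unknown factors, and the normalized operator is in general neither monotone nor continuous.

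This raises the following question. *How many more evaluations does it take to find an approximate fixed point when only the direction of the residual is observed?* Comparing (1) with (3) suggests that their number could be squared. We prove that it increases only by a doubly logarithmic additive term.

**1.4. Contributions.** Our main result, in Section 3, is a method that observes only directions and has no parameter. For the Euclidean norm, its output $y_T$ after $T$ queries satisfies
$$\|F(y_T)-y_T\|\leqslant\frac{2LR}{T-T_0},\qquad T_0=2\log_2\log_2(2+T+R+1/R)+O(1),\tag{4}$$
whenever $T>T_0$, for every $L$ such that $F_L$ is nonexpansive. We know of no method in the literature that attains the constant $2$ with unknown $L$, even when lengths are available. The bound also holds when $L$ is an arbitrary positive *function* of $x$, with $L(y_T)$ on the right-hand side. In that case $I-F$ need be neither monotone nor continuous.

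The second contribution, in Section 4, is a method with the same properties for an arbitrary norm, with a larger universal constant in place of $2$.

The third contribution, in Section 5, replaces (3) by $O(L_\nu(1+R)^\nu T^{-(1+\nu)/2})$, still from directions and without knowing $\nu$, $L_\nu$ or $R$. This gains a factor $\sqrt T$ for every $\nu$ and removes the logarithmic factors. It only requires $I-F$ to be monotone and Hölder continuous.

Section 6 shows that this last rate is optimal under (2), and that the term $\log\log R$ in (4) is necessary.

**1.5. Related work.** Normalized gradients were used to obtain adaptivity by Levy (2017) and Orabona (2023), at nonaccelerated rates. Richtárik and Mahran (2026) accelerate smooth convex minimization from gradient directions and comparisons. Their approach searches over values of an objective function, which a fixed point problem does not provide. Ellipsoid methods can work from directions, but their complexity grows with the dimension (Huang et al., 1999).

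The quantity that we call the level in Section 3 comes from the adaptive anchoring rules of He et al. (2024) and Suh et al. (2023), where it is computed from the true residual. We replace the length of the residual by an upper bound deduced from directions. The search in Section 2 is a bisection on a logarithmic scale, as in Carmon and Hinder (2022).

The exponent $(1+\nu)/2$ is the one obtained for the gap function by Nemirovski (2004). When lengths are available, recursive regularization is a standard way to turn such bounds into residual bounds (Allen-Zhu, 2018; Chen and Luo, 2024). Our contribution in Section 5 is to attain the exponent from directions. A regularization term cannot be added to a vector of unknown length, so we use ball constraints instead (compare Carmon et al., 2020).

**1.6. Definitions and notation.** The norm $\|\cdot\|$ is Euclidean, except in Sections 2 and 4, where it is arbitrary. We write $B(c,\rho)$ for a closed ball and $\Pi_B$ for the Euclidean projection onto $B$.

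Let $g\colon\mathbb R^d\to\mathbb R^d$ have a zero $x_*$ of norm $R>0$. A *direction method* queries points $x$ and receives
$$u(x)=g(x)/\|g(x)\|.$$
If $g(x)=0$, it is told so and returns $x$. Our upper bounds are then trivial, so their proofs assume that this does not happen.

For any positive function $L$, the map $g=(F-I)/L$ has the same zeros and directions as $F-I$. A direction method therefore behaves identically for all choices of $L$, and we state our results in terms of $g$. In Sections 2 to 4, we assume that **$I+g$ is nonexpansive**.

## 2. Finding the initial scale

Directions carry information about lengths: a direction can only turn quickly where the residual is small. We use this to obtain a first upper bound on the residual.

**Lemma 2.1.** *For all $x,x'$ and all $\sigma\geqslant0$:*

*(i) $\|g(x)\|\,\|u(x')-u(x)\|\leqslant2\|g(x')-g(x)\|\leqslant4\|x'-x\|$, and the first inequality holds for any map $g$;*

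*(ii) $\|x-x_*\|\leqslant\|x-x_*-\sigma u(x)\|$.*

*Proof.* For (i), write
$$\|g(x)\|(u(x')-u(x))=(\|g(x)\|-\|g(x')\|)u(x')+g(x')-g(x),$$
and note that $g$ is $2$-Lipschitz. For (ii), let $\lambda=\sigma/\|g(x)\|$. Then
$$x-x_*-\sigma u(x)=(1+\lambda)(x-x_*)-\lambda(x+g(x)-x_*),$$
and $\|x+g(x)-x_*\|\leqslant\|x-x_*\|$. □

Let $e=u(0)$. Call an integer $j$ *short* if $\|u(2^je)-e\|\leqslant1/2$, and *long* otherwise. The *initial search* first tests $0$. If $0$ is short, it tests $1,2,4,\dots$ until it finds a long integer. Otherwise it tests $-1,-2,-4,\dots$ until it finds a short one. It then bisects between the last two tested integers to find a short $j$ such that $j+1$ is long, and returns $s=2^j$.

**Proposition 2.2.** *The initial search ends after at most $4+2\log_2(1+|j|)$ queries, and*
$$\|g(0)\|\leqslant16s,\qquad s\leqslant4R.$$

*Proof.* If $i$ is long, Lemma 2.1(i) gives $\|g(0)\|<8\cdot2^i$. If $i$ is short, Lemma 2.1(ii) with $x=2^ie$ and $\sigma=2^i$ gives $2^i-R\leqslant2^{i-1}+R$, that is, $2^i\leqslant4R$. This proves termination and both inequalities.

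If the doubling ends at $\pm1$, three queries have been made. If it ends at $\pm2^i$ with $i\geqslant1$, the search makes $2i+2$ queries in total and $|j|\geqslant2^{i-1}$. □

After this search, the methods of Sections 3 and 4 maintain a point $x$ and a computed number $M\geqslant\|g(x)\|$. Their *output* $y_T$ after $T$ queries is $x$ if the search has ended and $M\leqslant16s$, and is the origin otherwise. Set
$$\ell=\ell(T,R)=8+2\log_2\log_2(2+T+R+1/R).$$

**Lemma 2.3.** *Let $A\geqslant2$ and $t_0\geqslant0$. Suppose that $M\leqslant AR/(t-t_0)$ whenever $t>t_0$ queries have been made after the initial search. Then, whenever $T>\ell+t_0$,*
$$\|g(y_T)\|\leqslant\frac{AR}{T-\ell-t_0}.$$

*Proof.* We always have $\|g(y_T)\|\leqslant16s$, which suffices if $s\leqslant R/(8T)$. Otherwise $|j|\leqslant\log_2(8T)+|\log_2R|$, and the search takes at most $\ell$ queries. Then $\|g(y_T)\|\leqslant M$ and $t\geqslant T-\ell$. □

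## 3. Euclidean norm

The method of this section takes Halpern's step as if the residual had length exactly $M$. A test on the new direction may certify that the step made as much progress as Halpern's iteration does. If the test fails, one more query yields a larger gain, which pays for the failure.

For the Euclidean norm, nonexpansiveness of $I+g$ reads
$$\|g(x')-g(x)\|^2\leqslant2\langle g(x)-g(x'),x'-x\rangle.\tag{5}$$

**Definition 3.1.** A *state* is a pair $(x,M)$ such that $x$ has been queried, $\langle u(x),x\rangle>0$ and $\|g(x)\|\leqslant M$. Its *level* is $n=2\langle u(x),x\rangle/M$.

Inequality (5) with $x'=x_*$ gives $\langle u(x),x\rangle\leqslant R$. Hence every state satisfies
$$M\leqslant2R/n,\tag{6}$$
and our goal is to raise the level by one per query.

Let $(x,M)$ be a state of level $n$, and let $u=u(x)$. Define
$$h=\frac{(n+1)Mu-x}{n+2},\qquad\text{so that}\qquad x+h=\frac{n+1}{n+2}(x+Mu).$$
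For $\theta\in\{0,\frac12,1\}$, set $x_\theta=x+\theta h$, $u_\theta=u(x_\theta)$, and
$$\kappa_\theta=\langle u_\theta,u\rangle,\qquad a_\theta=2\langle u_\theta,h\rangle,\qquad b_\theta=2M\kappa_\theta-a_\theta .$$
These numbers depend only on observed directions, and $a_0=b_0=M$. Since $x_\theta=(n+1)Mu-(n+2-\theta)h$,
$$2\langle u_\theta,x_\theta\rangle=(n+1)b_\theta-(1-\theta)a_\theta.\tag{7}$$
By (5), the unobserved lengths $m_\theta=\|g(x_\theta)\|$ satisfy, for $\theta<\theta'$,
$$\|m_{\theta'}u_{\theta'}-m_\theta u_\theta\|^2\leqslant(\theta'-\theta)(m_\theta a_\theta-m_{\theta'}a_{\theta'}).\tag{8}$$

**Algorithm 1.** Run the initial search, start from $(x,M)=(se,18s)$, and repeat the following round.

1. Query $x_1$. If $\kappa_1>0$ and $2\kappa_1b_1\geqslant M$, the round is *regular*: move to $(x_1,b_1)$.
2. Otherwise the round is *exceptional*: query $x_{1/2}$. Let $\mathcal M$ be the set of triples $(m_0,m_{1/2},m_1)\in\mathbb R_+^3$ that satisfy $m_0\leqslant M$, and (8) for the pairs $(0,\frac12)$ and $(\frac12,1)$. Let $M_\theta=\max_{\mathcal M}m_\theta$. Move to a pair $(x_\theta,M_\theta)$ that maximizes $n_\theta=2\langle u_\theta,x_\theta\rangle/M_\theta$.

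The set $\mathcal M$ is compact and convex, and contains the true lengths. Thus $M_\theta\geqslant\|g(x_\theta)\|>0$. A round costs $O(d)$ operations, plus three convex programs in three variables when it is exceptional.

The next two propositions describe the two kinds of round. The proof of the second is postponed to Appendix A.

**Proposition 3.2.** *A regular round leads to a state of level $n+1$.*

*Proof.* The test implies $b_1>0$. Inequality (8) for the pair $(0,1)$ can be rewritten as
$$m_1(m_1-b_1)+(M-m_0)(2\kappa_1m_1-m_0)\leqslant0.$$
If $m_1>b_1$, then $2\kappa_1m_1>M\geqslant m_0$, and the left-hand side is positive. So $m_1\leqslant b_1$, and (7) gives the level. □

**Proposition 3.3.** *There is a universal constant $c>0$ such that an exceptional round leads to a state of level at least $(1+c)n$.*

**Theorem 3.4.** *There is a universal constant $C$ such that, whenever $T>\ell(T,R)+C$, the output of Algorithm 1 satisfies*
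$$\|g(y_T)\|\leqslant\frac{2R}{T-\ell(T,R)-C}.$$

*Proof.* Proposition 2.2 gives $\|g(se)\|\leqslant16s+2s$. Since $j$ is short, $\langle u(se),e\rangle\geqslant7/8$. The starting pair is therefore a state, of level at least $7/72$.

The level never decreases. By Proposition 3.3, the number of exceptional rounds that start at a level below $2/c$ is at most a universal constant $C_1$. Every other round raises the level by at least the number of queries it makes. Allowing for one unfinished round, the level $t$ queries after the initial search is at least $t-2C_1-1$. We conclude with (6) and Lemma 2.3. □

Taking $g=(F-I)/L$ gives (4). The constant $c$ comes from a compactness argument and is not used by the algorithm.

## 4. Arbitrary norms

The previous argument relies on the inner product. For a general norm, we choose the weight of $u(x)$ so that the step, *including* its anchoring term, has a prescribed length. We skip the step if the direction turns too much along it.

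**Algorithm 2.** Run the initial search, and set $x_8=0$ and $r_8=2s$. For $k=8,9,\dots$:

1. Let $\sigma_k>0$ satisfy $\|\sigma_ku(x_k)-x_k\|=r_k$. Query
$$x'=x_k+\frac{3}{2k}\big(\sigma_ku(x_k)-x_k\big).$$
2. Set $x_{k+1}=x'$ if $\|u(x')-u(x_k)\|\leqslant1/6$, and $x_{k+1}=x_k$ otherwise.
3. Set $r_{k+1}=\max\{r_k,2\|x_{k+1}\|\}$.

The bound attached to $x_k$ is $M=243r_k/(2k)$.

Since $\|x_k\|\leqslant r_k/2$, convexity shows that $\sigma_k$ is unique and that
$$\{\sigma\geqslant0:\|\sigma u(x_k)-x_k\|\leqslant r_k\}=[0,\sigma_k],\qquad\sigma_k\leqslant3r_k/2.\tag{9}$$

**Proposition 4.1.** *Let $\tau_k=k/81$. For all $k\geqslant8$,*
$$\|\tau_kg(x_k)-x_k\|\leqslant r_k,\qquad\|x_k-x_*\|\leqslant3R,\qquad r_k\leqslant8R.$$

*Proof.* The case $k=8$ follows from Proposition 2.2. Assume the claim for $k$ and drop this index. Write $\beta=3/(2k)$ and $v=\sigma u(x)-x$, so that $x'=x+\beta v$ and $\|v\|=r$.

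If the step is skipped, Lemma 2.1(i) gives $\|g(x)\|\leqslant24\beta r=36r/k$. Hence $\tau_{k+1}\|g(x)\|\leqslant r/2$, and the claim follows from $\|x\|\leqslant r/2$.

Suppose now that the step is taken. By (9) and the induction hypothesis, $\tau g(x)=\lambda(v+x)$ for some $\lambda\in[0,1]$. Let
$$w=(I+g)(x')-(I+g)(x),\qquad\theta=\beta(1+\tau).$$
Then $\|w\|\leqslant\beta r$, $\theta\leqslant1/4$, and
$$\tau g(x')-x'=(\lambda-\theta)v-(1-\lambda)x+\tau w.$$
Consequently,
$$\|\tau g(x')-x'\|\leqslant\Big(|\lambda-\theta|+\frac{1-\lambda}2+\theta-\beta\Big)r\leqslant(1-\beta)r.$$
The last inequality holds at $\lambda=0$ and at $\lambda=1$, hence on $[0,1]$ by convexity.

Since $\|x'\|\leqslant r/2+\beta r$, we also get $\tau\|g(x')\|\leqslant3r/2$. As $\tau_{k+1}-\tau=\tau/k$,
$$\|\tau_{k+1}g(x')-x'\|\leqslant(1-\beta)r+\frac{3r}{2k}=r\leqslant r_{k+1}.$$

Finally, Lemma 2.1(ii), the test in step 2 and $\sigma\leqslant12R$ give
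$$\|x'-x_*\|\leqslant\|x'-x_*-\beta\sigma u(x')\|\leqslant(1-\beta)\|x-x_*\|+\beta R+\frac{\beta\sigma}6\leqslant3R.$$
Thus $\|x'\|\leqslant4R$ and $r_{k+1}\leqslant8R$. □

**Theorem 4.2.** *For any norm, whenever $T>\ell(T,R)$, the output of Algorithm 2 satisfies*
$$\|g(y_T)\|\leqslant\frac{972\,R}{T-\ell(T,R)}.$$

*Proof.* Proposition 4.1 gives $\|g(x_k)\|\leqslant3r_k/(2\tau_k)=M\leqslant972R/k$. Each step makes one query, so Lemma 2.3 applies. □

We have not tried to optimize this constant.

## 5. Hölder regularity

We return to the Euclidean norm and drop nonexpansiveness. We assume instead that, for some unknown $0<\nu\leqslant1$ and $H>0$, and all $x,x'$,
$$\langle g(x')-g(x),x'-x\rangle\leqslant0,\qquad\|g(x')-g(x)\|\leqslant H\|x'-x\|^\nu.\tag{10}$$
Under (2), this holds for $g=F-I$ with $H=2L_\nu$. We write $p=(1+\nu)/2$, and $C_\nu$ for constants that depend only on $\nu$.

Say that $y\in B(c,\rho)$ *solves* this ball if $\langle g(y),y-x\rangle\geqslant0$ for all $x\in B(c,\rho)$. Such a point exists by Brouwer's theorem, and either $g(y)=0$ or $y=c+\rho u(y)$.

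The following subroutine either locates such points or certifies that their residual is small. It is the extragradient method of Korpelevich (1976), applied to directions, with a line search that tolerates an additive error as in Nesterov (2015).

**Probe$(c,\rho,K,n)$**, for integers $K\geqslant2$ and $n\geqslant1$. Let $B=B(c,\rho)$ and $\delta=\rho/\sqrt n$. Start with $z=c$, $U=0$ and $\eta=K\rho$, and repeat the following trial.

1. Let $x=\Pi_B(z+\eta u(z))$.
2. If $\eta^2\|u(x)-u(z)\|^2>\|x-z\|^2+\delta^2$, *reject*: halve $\eta$.
3. Otherwise *accept*: add $\eta u(x)$ to $U$, replace $z$ by $z^+=\Pi_B(z+\eta u(x))$, and double $\eta$.

As soon as $\|U\|\geqslant K\rho$, the probe *succeeds* and returns $v=U/\|U\|$. If this has not happened after $n$ acceptances, it *stalls*.

**Proposition 5.1.** *A probe makes $O(n+\log K)$ queries. Moreover:*

*(i) Suppose it succeeds. If $y$ is a zero of $g$, or solves $B(c,\rho')$ for some $\rho'\geqslant\rho$, then $\langle v,y-c\rangle\geqslant(1-1/K)\rho$.*

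*(ii) Suppose it stalls. If $y$ solves $B(c,\rho')$ for some $\rho'\geqslant(1+1/K)\rho$, then $\|g(y)\|\leqslant16KH\rho^\nu n^{-p}$.*

*Proof.* A rejection requires $\eta>\delta/2$, so $\eta\geqslant\delta/4$ throughout. There are therefore at most $n+\log_2(4K\sqrt n)$ rejections, which bounds the number of queries.

For $q\in B$, the optimality conditions of the two projections give the extragradient inequality (Nemirovski, 2004, Lemma 3.1)
$$2\eta\langle u(x),q-x\rangle\leqslant\|z-q\|^2-\|z^+-q\|^2+\eta^2\|u(x)-u(z)\|^2-\|x-z\|^2.$$
Summing over the accepted trials $(x_i,\eta_i)$ yields
$$\sum_i\eta_i\langle u(x_i),q-x_i\rangle\leqslant\frac{\rho^2+n\delta^2}2=\rho^2,\qquad q\in B.\tag{11}$$
On the other hand, (10) gives, for every $y$,
$$\sum_i\eta_i\langle u(x_i),y-x_i\rangle\geqslant\sum_i\frac{\eta_i}{\|g(x_i)\|}\langle g(y),y-x_i\rangle.\tag{12}$$

In case (i), the right-hand side of (12) is nonnegative. Comparing with (11) at $q=c+\rho v$ gives $\langle U,c+\rho v-y\rangle\leqslant\rho^2$. Dividing by $\|U\|\geqslant K\rho$ proves (i).

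In case (ii), the first trial was rejected, since accepting it gives $\|U\|=K\rho$. Let $\Lambda=H\delta^{\nu-1}$. We claim that every later trial starts with $\|g(z)\|\leqslant4\Lambda\eta$.

At a rejection, the first inequality of Lemma 2.1(i) gives
$$\frac{2\eta H\|x-z\|^\nu}{\|g(z)\|}>\sqrt{\|x-z\|^2+\delta^2}\geqslant\|x-z\|^\nu\delta^{1-\nu}.$$
Thus $\|g(z)\|<2\Lambda\eta$, which is the claim once $\eta$ is halved. At an acceptance, both $x$ and $z^+$ lie within distance $\eta$ of $z$, and $H\eta^\nu\leqslant4\Lambda\eta$ because $\eta\geqslant\delta/4$. So $\|g(x)\|$ and $\|g(z^+)\|$ are at most $8\Lambda\eta$, which is the claim once $\eta$ is doubled.

In particular, each of the $n$ weights in (12) is at least $1/(8\Lambda)$. We may assume $g(y)\neq0$, so that $y=c+\rho'u(y)$. Combining (12) with (11) at $q=c+\rho u(y)$ gives
$$\frac n{8\Lambda}\|g(y)\|(\rho'-\rho)\leqslant\rho^2+K\rho(\rho'-\rho)\leqslant2K\rho(\rho'-\rho).$$
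Since $\Lambda\rho/n=H\rho^\nu n^{-p}$, this proves (ii). □

Let $\mu(c,r)=\min_{B(c,r)}\|g\|$. The next subroutine halves the radius of a ball that contains a point of small residual.

**Zoom$(c,r,k,n)$**, for an integer $k\geqslant2$. Let $K=24k^2$ and $\rho_i=ikr/K$. Run Probe$(c,\rho_i,K,n)$ for $i=1,\dots,K$, stopping at the first stall. If the last success returned $v$ at index $i$, return $c'=c+\rho_iv$. If there was no success, set $i=0$ and return $c'=c$.

**Proposition 5.2.** *The returned point satisfies*
$$\mu(c',r/2)\leqslant\max\left\{\frac{\mu(c,r)}{\sqrt{1-k^{-2}}},\ 384k^3Hr^\nu n^{-p}\right\}.$$

*Proof.* Let $\rho'=\rho_{i+2}$ if $i<K$, and $\rho'=\rho_K$ otherwise. Let $y$ solve $B(c,\rho')$. By Proposition 5.1(i), or trivially if $i=0$,
$$\|y-c'\|^2\leqslant\rho'^2-\rho_i^2+\frac{2\rho_i^2}K\leqslant\frac{6k^2r^2}K=\frac{r^2}4.$$
It remains to bound $\|g(y)\|$.

If $i<K$, the probe of radius $\rho_{i+1}\leqslant kr$ stalled, and $\rho'\geqslant(1+1/K)\rho_{i+1}$. Proposition 5.1(ii) gives the second term of the maximum.

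If $i=K$ and $g(y)\neq0$, then $y=c+kr\,u(y)$. Let $y_0$ attain $\mu(c,r)$. The angle between $y-y_0$ and $u(y)$ is at most $\arcsin(1/k)$, so
$$\sqrt{1-k^{-2}}\,\|g(y)\|\,\|y-y_0\|\leqslant\langle g(y),y-y_0\rangle\leqslant\langle g(y_0),y-y_0\rangle\leqslant\mu(c,r)\|y-y_0\|.$$
This gives the first term. □

**Algorithm 3.** The only input is a budget $N\geqslant1$.

1. For $j=0,1,\dots$, run Probe$(0,2^j,2,n)$ with $n=1,2,4,\dots$ until it succeeds. End this phase as soon as the values of $n$ used so far sum to at least $N$. Let $j_1$ be the last index used, and set $c_2=0$ and $r_2=2^{j_1+1}$.
2. Let $J=1+\lceil N^{1/4}\rceil$. For $k=2,\dots,J$, set $c_{k+1}=\operatorname{Zoom}(c_k,r_k,k,\lceil N/k^4\rceil)$ and $r_{k+1}=r_k/2$.
3. Return $c_{J+1}$.

**Theorem 5.3.** *Algorithm 3 makes at most $CN$ queries, for a universal constant $C$. Under (10), if $N\geqslant6+2\log_2(1+R)$, then*
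$$\|g(c_{J+1})\|\leqslant C_\nu\,H\,(1+R)^\nu\,N^{-(1+\nu)/2}.$$

*Proof.* In the first phase, the values of $n$ sum to less than $2N$, so this phase makes $O(N)$ queries. The second phase makes
$$O\Big(\sum_{k=2}^Jk^2(N/k^4+1+\log k)\Big)=O(N)$$
queries.

A success at radius $2^j$ implies $R\geqslant2^{j-1}$, by Proposition 5.1(i). Hence $2^{j_1}\leqslant\max\{1,4R\}$. It follows that $r_2\leqslant8(1+R)$ and $j_1+1\leqslant N/2$.

Let $S_j$ be the sum of the values of $n$ used at radius $2^j$, and let $\mu=\mu(0,r_2)$. If $S_j>1$, a probe with $n\geqslant S_j/4$ stalled at that radius. Proposition 5.1(ii) with $\rho'=2^{j+1}$ then gives $\mu\leqslant32H2^{j\nu}(S_j/4)^{-p}$. If $\mu>0$, summing a geometric series gives
$$N\leqslant\sum_{j=0}^{j_1}S_j\leqslant\frac N2+C_\nu\Big(\frac{Hr_2^\nu}\mu\Big)^{1/p}.$$
In all cases, $\mu\leqslant C_\nu Hr_2^\nu N^{-p}$.

Since $\prod_{k\geqslant2}(1-k^{-2})^{-1/2}=\sqrt2$ and $p\leqslant1$, Proposition 5.2 yields
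$$\mu(c_{J+1},r_{J+1})\leqslant\sqrt2\max\Big\{\mu,\ 384Hr_2^\nu N^{-p}\max_{k\geqslant2}k^72^{(2-k)\nu}\Big\}\leqslant C_\nu Hr_2^\nu N^{-p}.$$
Finally, $\|g(c_{J+1})\|\leqslant\mu(c_{J+1},r_{J+1})+Hr_{J+1}^\nu$, and $r_{J+1}^\nu\leqslant r_2^\nu2^{-\nu N^{1/4}}\leqslant C_\nu r_2^\nu N^{-p}$. □

Running Algorithm 3 with $N=1,2,4,\dots$ removes the budget from the input, at the cost of a constant factor.

## 6. Lower bounds

The constant $2$ in Theorem 3.4 is optimal by the result of Park and Ryu (2022) recalled in Section 1.1. We now show that the doubly logarithmic dependence on $R$ in that theorem, and the rate in Theorem 5.3, cannot be improved.

**Proposition 6.1.** *Let $d=1$ and $\bar R\geqslant3$. Suppose that a deterministic direction method making $T$ queries guarantees $|g(y_T)|\leqslant R/2$ for all maps $g(x)=R-x$ with $R\in[1,\bar R]$. Then $T\geqslant\log_2\log_3\bar R$.*

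*Proof.* Apart from finitely many values of $R$, all answers are signs, so there are at most $2^T$ outputs. An output $y$ is correct only for $R\in[2y/3,2y]$. Hence $2^T\log3\geqslant\log\bar R$. □

**Proposition 6.2.** *Let $0<\nu\leqslant1$, $L_\nu,R>0$ and $d\geqslant2T+2$. For every deterministic method making $T$ exact evaluations of $F$, there is a map $F$ satisfying (2), with a fixed point of norm $R$, on which the output $y$ satisfies*
$$\|F(y)-y\|\geqslant2^{-\nu}L_\nu R^\nu(T+1)^{-(1+\nu)/2}.$$

*Proof.* Let $n=T+1$ and $\Delta=\{\pi\in\mathbb R_+^n:\sum_i\pi_i\leqslant1\}$. Define $(A\pi)_i=\pi_1+\dots+\pi_i$, so that $\langle A\pi,\pi\rangle\geqslant\|\pi\|^2/2$ for all $\pi\in\mathbb R^n$. For $x\in\mathbb R^n$, let $\pi(x)\in\Delta$ be the unique solution of the strongly monotone variational inequality
$$\langle x-2\cdot\mathbf 1+A\pi,\pi'-\pi\rangle\geqslant0,\qquad\pi'\in\Delta.$$
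Adding the inequalities at two points shows that $\pi$ satisfies (5). Since $\Delta$ has diameter at most $2$, the map $-\pi/2$ is $(\nu,1)$-Hölder-co-coercive. It vanishes at $2\cdot\mathbf 1$, which has norm $2\sqrt n$.

Suppose that $x_i=0$ for all $i\geqslant t$, where $t\leqslant n$. Coordinate $t$ of $x-2\cdot\mathbf 1+A\pi$ is negative, so $\sum_i\pi_i=1$ and $\|\pi(x)\|\geqslant1/\sqrt n$. If $\pi_i>0$ for some $i>t$, then coordinate $i$ of that vector exceeds coordinate $t$. Moving mass from $i$ to $t$ then contradicts the variational inequality. So $\pi(x)$ is supported on the first $t$ coordinates.

We now use the resisting oracle of Nemirovski and Yudin (1983). Let $\beta=R/(2\sqrt n)$ and
$$F(x)=x+L_\nu\beta^\nu Q\,\pi(Q^\top x/\beta),$$
where $Q$ has orthonormal columns $q_1,\dots,q_n$. This map satisfies (2) and has a fixed point of norm $R$.

Denote the queries by $x_1,\dots,x_T$ and the output by $x_n$. Once $x_t$ is known, choose $q_t$ orthogonal to $x_1,\dots,x_t$ and to the previous columns. Then $Q^\top x_t$ vanishes from coordinate $t$ onward, so $F(x_t)$ depends only on $q_1,\dots,q_t$, and the construction is consistent. The residual at $x_n$ is at least $L_\nu\beta^\nu/\sqrt n$. □

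## 7. Conclusion and perspectives

The slow rate of normalized fixed point iterations is not caused by a lack of information. Nonexpansiveness, or monotonicity and Hölder continuity, turn observed directions into upper bounds on lengths, and these bounds suffice for acceleration. In the Euclidean nonexpansive case, they recover the optimal constant.

We leave three questions open. When $R$ is known, we do not know whether the term $\log\log T$ in Theorem 3.4 is necessary. For general norms, we do not know whether directions can match the best constant available with lengths. Finally, our methods need exact directions, and it would be useful to determine how much angular error they tolerate.

## Appendix A. Proof of Proposition 3.3

We first treat a single half-step. The lemma says that if neither endpoint offers a gain, then the observed quantities have not changed along the half-step.

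**Lemma A.1.** *Consider sequences $\kappa\in[-1,1]$, $a\in\mathbb R$ and $\alpha\to1$, with the index omitted, and let*
$$P(m,m')=2m^2+2m'^2-4\kappa mm'-\alpha m+am'.$$

*(i) If $P(\mu,\mu')\leqslant0$ for some sequences $\mu\to1$ and $\mu'\geqslant0$, then $a\leqslant4\kappa-2\sqrt2+o(1)$.*

*(ii) Suppose in addition that $P(m,m')\leqslant0$ for some nonnegative sequences with*
$$m\leqslant1+o(1),\qquad m'\geqslant(1-o(1))(2\kappa-a)-o(1).$$
*Then $\kappa\to1$ and $a\to1$.*

*Proof.* The hypothesis of (i) reads
$$(4\kappa\mu-a)\mu'\geqslant(2\mu^2-\alpha\mu)+2\mu'^2,$$
where $2\mu^2-\alpha\mu\to1$. Eventually $\mu'>0$, and the inequality of arithmetic and geometric means gives $4\kappa\mu-a\geqslant2\sqrt2-o(1)$. This proves (i).

For (ii), the sequence $a$ is bounded above by (i). If $a\to-\infty$ along a subsequence, then $m'\geqslant(1-o(1))|a|$, and
$$P(m,m')\geqslant m'\big(2m'-|a|-O(1)\big)-O(1)\to+\infty,$$
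a contradiction. So $a$ is bounded, and then $P(m,m')\leqslant0$ bounds $m'$.

Consider any limit point of $(\kappa,a,m,m')$, denoted by the same letters, and put $b=2\kappa-a$. Now $\alpha=1$, and
$$b\geqslant2\sqrt2-2\kappa>0.8,\qquad0\leqslant m\leqslant1,\qquad m'\geqslant b,\qquad P(m,m')\leqslant0.$$
Since $P$ is convex and vanishes at the origin, we may scale $(m,m')$ down so that $m'=b$. With $q=\kappa b$, we then have
$$0\geqslant P(m,b)=2m^2-(4q+1)m+b^2+2q.$$
We distinguish three cases.

- If $q<-1/4$, then $P(m,b)\geqslant P(0,b)=b(b+2\kappa)>0$, which is impossible.
- If $-1/4\leqslant q\leqslant3/4$, minimizing over $m\in\mathbb R$ gives $P(m,b)\geqslant b^2-(4q-1)^2/8\geqslant b^2-1/2>0$, which is impossible.
- If $q>3/4$, then $P(\cdot,b)$ decreases on $[0,1]$, so $0\geqslant P(1,b)=(b-1)^2+2b(1-\kappa)$.

Hence $b=\kappa=1$ and $a=1$ at every limit point. □

*Proof of Proposition 3.3.* It suffices to prove that $\max_\theta n_\theta\geqslant(1+c)n$. The selected pair then has positive level and satisfies $M_\theta\geqslant\|g(x_\theta)\|$, so it is a state.

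Suppose that no such $c$ exists. Then there is a sequence of exceptional rounds, with arbitrary dimensions, maps and levels, such that $\max_\theta n_\theta\leqslant n/\gamma$, where $\gamma\uparrow1$. Rescaling the space, we may assume $M=1$ in each round. Since $n_0=n/M_0$, we have $\gamma\leqslant M_0\leqslant1$.

*First half-step.* Constraint (8) for the pair $(0,\frac12)$ is $P(m_0,m_{1/2})\leqslant0$, with $(\kappa,\alpha,a)=(\kappa_{1/2},1,a_{1/2})$. Apply Lemma A.1(i) at a point of $\mathcal M$ where $m_0=M_0$. Eventually,
$$b_{1/2}-\tfrac12a_{1/2}=2\kappa_{1/2}-\tfrac32a_{1/2}\geqslant3\sqrt2-4-o(1)>0.$$
By (7), $2\langle u_{1/2},x_{1/2}\rangle\geqslant nb_{1/2}$, so $n_{1/2}\leqslant n/\gamma$ implies $M_{1/2}\geqslant\gamma b_{1/2}$. Lemma A.1(ii), applied at a point of $\mathcal M$ where $m_{1/2}=M_{1/2}$, gives
$$\kappa_{1/2}\to1,\qquad a_{1/2}\to1,\qquad b_{1/2}\to1.$$
Moreover, (8) implies $m_{1/2}a_{1/2}\leqslant m_0\leqslant1$ on $\mathcal M$. Together with $M_{1/2}\geqslant\gamma b_{1/2}$, this gives $M_{1/2}\to1$.

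*Second half-step.* Constraint (8) for the pair $(\frac12,1)$ is $P(m_{1/2},m_1)\leqslant0$, now with
$$\kappa=\langle u_{1/2},u_1\rangle=\kappa_1+o(1),\qquad\alpha=a_{1/2}\to1,\qquad a=a_1.$$
The hypothesis of Lemma A.1(i) holds at a point of $\mathcal M$ where $m_{1/2}=M_{1/2}$.

We also have $M_1\geqslant\gamma b_1$. This is trivial if $b_1\leqslant0$, and otherwise follows from $n_1=(n+1)b_1/M_1\leqslant n/\gamma$. So the hypothesis of Lemma A.1(ii) holds at a point of $\mathcal M$ where $m_1=M_1$.

We conclude that $\kappa_1\to1$ and $a_1\to1$, hence $2\kappa_1b_1\to2$. The rounds are therefore eventually regular, a contradiction. □
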